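# Tight Worst-Case Switching Rates for Moving Target Defense in Cyber Epidemic Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

In the mean-field cyber epidemic model of Han, Lu and Xu, the power of Moving Target Defense (MTD) is the largest portion of time a system can spend in an insecure configuration while infections still die out. Mixing $N$ configurations infinitely fast can exceed their guarantee. We determine how many switches per unit time are needed, in the worst case, to come within $\varepsilon$ of the power of fast mixing. With spectral parameters of constant order, $N\ge17$ and $\varepsilon$ small, the answer is $\Theta(\min\{1/\varepsilon,\sqrt{N/\varepsilon}\})$ for undirected attack-defense structures and $\Theta(N/\sqrt\varepsilon)$ for directed ones. The upper bounds do not depend on the number of computers, and the lower bounds cover adaptive and randomized defenders.

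For undirected structures of spectral width at most one, we also determine the worst-case increase in the epidemic growth exponent caused by a limit of $r$ switches per unit time, up to a factor $1+o(1)$ as $N,r\to\infty$. It passes from $N/(81r^2)$ to $1/(8r)$ along an explicit curve.

**Keywords:** Moving target defense, cyber epidemic dynamics, switching rate, lower bounds

## 1. Introduction

Han, Lu and Xu [1] measure MTD by how long it lets a system stay in an insecure configuration. Their optimal strategy for this measure uses a single MTD-induced configuration. A defender can do better by mixing many configurations, so that no part of the network stays exposed for long. This requires frequent reconfiguration, which their cost functions do not count. In this paper, we ask how much of the improvement remains when the number of switches is limited.

### 1.1 Our Contributions

We bound the switching rate needed to lose at most $\varepsilon$ of the power of fast mixing. Suppose the spectral parameters are of constant order, $N\ge17$, and $\varepsilon$ is small.

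- For undirected structures, where no schedule beats fast mixing, the worst-case rate is $\Theta(\min\{1/\varepsilon,\sqrt{N/\varepsilon}\})$ (Theorem 4).
- For directed structures, it is $\Theta(N/\sqrt\varepsilon)$ (Theorem 5).

The undirected result follows from an asymptotically exact formula for the worst-case growth exponent (Theorem 1). For the lower bound, we solve a server-rotation example exactly, over all schedules and at every rate. For the upper bound, we analyze an algorithm that runs periodic clocks and occasionally redraws their phases. With equal portions of time, neither the Markov strategy of [1] nor a fixed cyclic order attains the optimal order in general.

### 1.2 The Science

When to move is a basic design question for MTD. Our results answer it for the worst case of one model. For undirected structures, enlarging the set of configurations costs only a square root in the switching rate, and nothing more once $N$ exceeds $1/\varepsilon$. For directed structures the cost can be linear. Our two hard examples have the same cure probability and the same threshold margins $\mu_j$, so the quantities used in [1] cannot distinguish them.

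### 1.3 Related Work

Averaging for switched epidemic models is studied in [2, 3], and global attractivity under time-dependent parameters in [4]. Monmarché, Schreiber and Strickler [5] expand the growth exponent in the fast limit of a given periodic or Markov environment. These fast-switching results concern fixed matrices and a prescribed switching law. We optimize over all schedules and track the dependence on $N$.

The closest epidemic study is that of Speidel et al. [6]. They conjectured that switching among undirected networks never beats the averaged network (Lemma 2 below; see [7] for periodic coefficients). They also estimated the threshold for independently sampled cliques through the expected propagator. We use that device, and their Eq. (7) has the form of the limit $J\to\infty$ of our Eq. (3).

Our upper bounds build on product formulas: symmetric splitting [9], independent sampling [10], and random ordering, which Childs, Ostrander and Su [11] showed to improve the dependence on the number of terms. Interleaving arithmetic progressions with random offsets is a scheduling idea used by Kleinberg and Immorlica [13]. Suzuki [12] ruled out positive product formulas of order above two, but that result concerns the error in the whole matrix and does not bound a growth exponent. Lower bounds over all orderings are known for the different problem of shuffled gradient descent [14]. To our knowledge, the lower bounds below and the sharp constant in Theorem 1 are new.

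Section 2 gives the model. Sections 3 and 4 treat undirected and directed structures. Section 5 lists limitations, and Section 6 concludes.

## 2. Cyber Epidemic Dynamics with a Limited Switching Rate

### 2.1 The Model

There are $n$ computers and $N$ configurations $\mathcal C_j=(G_j,\beta_j,\gamma_j)$. The graph $G_j$ has adjacency matrix $A_j$ with spectral radius $\lambda_1(A_j)$, and $\beta_j,\gamma_j\in(0,1]$. In configuration $\mathcal C_j$, the infection probabilities obey the equation of [1]:

$$\frac{di_v}{dt}=\Big(1-\prod_u\big(1-\gamma_j(A_j)_{vu}i_u\big)\Big)(1-i_v)-\beta_ji_v .$$

A *schedule* is a piecewise constant function $\sigma:[0,\infty)\to\{1,\dots,N\}$ with limiting portions of time $\pi=(\pi_1,\dots,\pi_N)$. Its *rate* is the upper limit of the number of switches in $[0,t]$ divided by $t$. It *cleans* the system if $i(t)\to0$ from the all-infected state, and hence, by monotonicity, from every state.

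Put $M_j=\gamma_jA_j-\beta_jI$. The *growth exponent* of $\sigma$ is

$$\Lambda(\sigma)=\limsup_{t\to\infty}t^{-1}\log\|x(t)\|,\qquad \dot x=M_{\sigma(t)}x .$$

It is the same for every positive $x(0)$, because the propagators are nonnegative.

| Notation | Meaning |
|---|---|
| $\mu_j$ | threshold margin $\beta_j-\gamma_j\lambda_1(A_j)$ |
| $\mu$ | $\max_j\mu_j$ |
| $\lambda(\pi)$ | largest real eigenvalue of $\sum_j\pi_jM_j$ |
| $L$ | spectral width $\max_j(\lambda_{\max}(M_j)-\lambda_{\min}(M_j))$, for undirected structures |

**Lemma 1.** *If $\Lambda(\sigma)<0$, then $\sigma$ cleans the system. If $\sigma$ cleans the system, then $\Lambda(\sigma)\le0$.*

*Proof.* Let $y=\gamma_j(A_ji)_v$. The infection term lies between $(1-i_v)y/(1+y)$ and $y$. The upper bound gives the first claim by comparison.

Let $\Lambda_s$ be the exponent when every $\gamma_j$ is multiplied by $e^s$. If $i(t)\to0$, the lower bound gives $\Lambda_s\le0$ for all $s<0$. Now $\mathbf 1^\top x(t)$ is a power series in $e^s$ with nonnegative coefficients, so its logarithm is convex in $s$. Thus $\Lambda_s$ is finite and convex, hence continuous, and $\Lambda_0\le0$. ∎

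The next lemma is not new. Its proof uses the standard test function of Donsker and Varadhan [8].

**Lemma 2.** *For undirected structures, every schedule with portions $\pi$ has $\Lambda(\sigma)\ge\lambda(\pi)$.*

*Proof.* Let $w\ge0$ be a unit eigenvector for $\lambda(\pi)$. Pairing the terms $(u,v)$ and $(v,u)$ gives

$$\frac d{dt}\sum_vw_v^2\log x_v=\sum_{u,v}(M_\sigma)_{vu}w_v^2\frac{x_u}{x_v}\ge w^\top M_\sigma w .$$

Now average over time. ∎

Our examples divide the nodes into classes. In each $G_j$, the number of attackers that a node has in a given class depends only on its own class. Vectors that are constant on classes then remain so. Growth exponents and spectral radii can therefore be computed with one coordinate per class.

### 2.2 Measuring the Power of MTD under a Rate Limit

**Definition 1 (power of MTD at rate $r$).** Suppose $\mu_1<0<\mu_j$ for $j\ge2$. The power $\pi_1^*(r)$ is the supremum of $\pi_1$ over cleaning schedules of rate at most $r$. The power of fast mixing is $\bar\pi_1=\sup\{\pi_1:\lambda(\pi)<0\}$.

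**Definition 2 (worst-case price of a rate limit).** Let

$$\Delta(N,r)=\sup\Big(\inf_\sigma\Lambda(\sigma)-\lambda(\pi)\Big).$$

The infimum is over schedules with portions $\pi$ and rate at most $r$. The supremum is over all $\pi$ and all families of $N$ undirected configurations with $L\le1$, on any number of nodes.

**Remark.** The $\beta_j$ cancel in Definition 2. One can read $\Delta$ as the extra cure probability that compensates for the rate limit. Our lower bounds hold for each schedule separately, so they apply to each run of an adaptive or randomized strategy started from the all-infected state.

## 3. Power of MTD Inducing Undirected Structures

Define

$$\psi(y)=\frac1{e^y-1}-\frac1y+\frac12,\qquad \Psi(y)=\max_{0\le a\le1}a(1-a)\,\psi(ay),$$

with $\psi(0)=0$. Since $2\psi(2y)=\coth y-1/y$ is the Langevin function, $\psi$ is increasing and concave on $[0,\infty)$, with $\psi'(0)=1/12$ and $\psi(\infty)=1/2$. Consequently $\Psi$ increases to $1/8$, satisfies $\Psi(cy)\le c\Psi(y)$ for $c\ge1$, and satisfies $\Psi(y)\le y/81$ with asymptotic equality at zero.

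**Theorem 1.** *For every $\eta>0$ there is a constant $C_\eta$ such that, for all $N\ge2$ and $r>0$,*

$$\frac{\Psi(N/r)}r-\frac1{12r^2}\le\Delta(N,r)\le\min\Big\{\frac1{8r},\ (1+\eta)\frac{\Psi(N/r)}r+\frac{C_\eta}{r^2}\Big\}.\tag{1}$$

*Hence $\Delta(N,r)\sim\Psi(N/r)/r$ whenever $N,r\to\infty$. This is asymptotic to $N/(81r^2)$ if also $N/r\to0$, and to $1/(8r)$ if also $N/r\to\infty$.*

The asymptotic claims follow from (1), because $\Psi(N/r)/r$ has order $\min\{N,r\}/r^2$. We prove the two sides of (1) in the next two subsections.

### 3.1 An Example That Can Be Solved Exactly

Consider a permanent core of computers and $J\ge2$ pools of servers, with one pool exposed at a time. Fix $a\in(0,1)$ and $b=1-a$. While pool $j$ is exposed,

$$\dot x_0=\dot x_j=ax_0+bx_j,\tag{2}$$

and the other coordinates are constant. We omit the cure term, which only shifts exponents. The uniform mixture has the positive eigenvector $(J,1,\dots,1)$ with eigenvalue $\lambda_0=a+b/J$.

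**Theorem 2.** *Let $\tau=1/r$. The least growth exponent of (2) over all schedules of rate at most $r$ is the positive root $\Lambda_*$ of*

$$\frac1{e^\tau-1}=\frac a{e^{\Lambda_*\tau}-1}+\frac b{e^{J\Lambda_*\tau}-1}.\tag{3}$$

*It is attained by visiting the pools cyclically for time $\tau$ each. Moreover,*

$$\Lambda_*-\lambda_0\ge ab\,\tau\,\psi(aJ\tau)-\tau^2/12.\tag{4}$$

*Proof.* The right side of (3) decreases from infinity to zero, so the root is unique. We use positive solutions with $x_0=\sum_{j\ge1}x_j$, a relation that (2) preserves. During a visit to pool $j$, the quantity $R=x_0-x_j>0$ is constant and $z=ax_0+bx_j$ satisfies $\dot z=z$.

Put $\xi=e^{\Lambda_*\tau}$, and start from $x_0=1/(\xi-1)$ and $x_j=\xi^{j-1}/(\xi^J-1)$. By (3), a visit of length $\tau$ to pool 1 adds $(e^\tau-1)z=1$ to both $x_0$ and $x_1$. The new state is $\xi$ times a cyclic shift of the old one. So the cyclic schedule has exponent $\Lambda_*$. In each of its visits, $u=\log(z/R)$ traverses the same interval $[u_0,u_0+\tau]$.

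For an arbitrary schedule, consider

$$V=(1-\theta)\log x_0+\frac\theta J\sum_{j=1}^J\log x_j,\qquad 0<\theta<1 .$$

During a visit we have $x_0=z+bR$, $x_j=z-aR$ and $\dot u=1$. Therefore

$$\dot V=H(u):=(1-\theta)\frac{e^u}{e^u+b}+\frac\theta J\,\frac{e^u}{e^u-a},\qquad u>\log a .$$

The first fraction increases in $u$ and the second decreases. We can thus choose $\theta$ so that $H(u_0)=H(u_0+\tau)=:c$. The sign of $H'$ is that of

$$(1-\theta)\,b\Big(\frac{e^u-a}{e^u+b}\Big)^2-\frac{\theta a}J,$$

which is strictly increasing. Hence $H\le c$ exactly on $[u_0,u_0+\tau]$. Every visit, whatever its length and starting state, therefore satisfies

$$\int_{\rm visit}(H-c)\,dt\ge\int_{u_0}^{u_0+\tau}(H-c)\,du=-(c-\Lambda_*)\tau .$$

If $[0,t]$ contains $m$ visits, then $V(t)-V(0)\ge ct-(c-\Lambda_*)\tau m$. Since $c\ge\Lambda_*$, $\limsup m/t\le1/\tau$ and $V\le\log x_0$, the exponent is at least $\Lambda_*$.

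Finally, substituting the definition of $\psi$ in (3) gives

$$\Lambda_*-\lambda_0=\Lambda_*\tau\big[a\psi(\Lambda_*\tau)+b\psi(J\Lambda_*\tau)-\psi(\tau)\big].\tag{5}$$

We have $a\le\Lambda_*\le1$, because $a\le\dot x_0/x_0\le1$. Together with $\psi(\tau)\le\tau/12$, this gives (4). ∎

*Proof of the lower bound in Theorem 1.* Let $J=N$ and let $a$ be rational. For a suitable integer $k$, take a core of $ak$ nodes and pools of $bk$ nodes, with each class colored evenly in $\ell$ colors. In $G_j$, join all differently colored nodes of the core and pool $j$. Set $\gamma_j=1/k$.

The eigenvalues of $\gamma_jA_j$ are $1-1/\ell$, $0$ and $-1/\ell$, so $L=1$. The class dynamics is (2), run at speed $1-1/\ell$. Apply (4) with equal portions, let $\ell\to\infty$, and take the supremum over $a$. ∎

### 3.2 Algorithm for Launching Asymptotically Optimal MTD

This subsection applies to any symmetric matrices $M_j$ with nonnegative off-diagonal entries and $L\le1$. Replace $M_j$ by $X_j=M_j-\lambda_{\min}(M_j)I$, which leaves $\Lambda(\sigma)-\lambda(\pi)$ unchanged. Each $X_j$ is entrywise nonnegative and satisfies $0\preceq X_j\preceq I$. Write $\bar X=\sum_j\pi_jX_j$ and $\lambda=\lambda_{\max}(\bar X)$.

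Suppose a schedule consists of independent, identically distributed epochs of length $W$, each with propagator distributed as $\Phi$. After $m$ epochs from $x(0)=\mathbf 1$, the nonnegative variable $\mathbf 1^\top x$ has mean at most $n\|\mathbb E\Phi\|^m$, where the norm is the spectral norm. Markov's inequality and the Borel–Cantelli lemma give

$$\Lambda\le W^{-1}\log\|\mathbb E\Phi\|\quad\text{almost surely}.\tag{6}$$

Our algorithm uses $K$ clocks. Clock $k$ belongs to one configuration, whose matrix we also denote by $X_k$, and has a weight $p_k>0$. The weights of the clocks of $\mathcal C_j$ sum to $\pi_j$.

> **Algorithm 1: Launching MTD with randomly phased clocks**
>
> INPUT: epoch length $W\ge1$, weights $p_k$, positive integers $n_k$
>
> OUTPUT: a schedule with portions $\pi$ and rate at most $\sum_kn_k/W$
>
> 1. Set $T_k=W/n_k$ and $\tau_k=p_kT_k$.
> 2. Draw independent phases $U_k$, uniform on $[0,T_k)$.
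> 3. Sort all the *ticks* $U_k+mT_k$, for $1\le k\le K$ and $0\le m<n_k$.
> 4. For each tick in order, stay for time $\tau_k$ in the configuration of its clock $k$.
> 5. Return to line 2.

**Theorem 3.** *Let $h=\max_k\tau_k$ and $p=\max_kp_k$. Almost surely, Algorithm 1 satisfies*

$$\Lambda-\lambda\le\lambda(1-\lambda)\max_k\tau_k\Big[\psi(\lambda T_k)+\frac{T_k}{6W}\Big]+C_WKp\,h^2,$$

*where $C_W$ depends only on $W$.*

The proof is in the Appendix. We now choose the clocks.

*Proof of the upper bound in Theorem 1.* First consider sampling a configuration independently from $\pi$ every $\tau=1/r$ time units. Convexity gives $e^{\tau X_j}\preceq I+(e^\tau-1)X_j$. By Hoeffding's lemma,

$$\|\mathbb E\Phi\|\le1+\lambda(e^\tau-1)\le e^{\lambda\tau+\tau^2/8}.$$

So (6) gives $\Delta\le1/(8r)$.

Let $\eta<1$, and choose $y_0$ with $(1+\eta)\Psi(y_0)\ge1/8$. The case $N\ge y_0r$ is now settled, so assume $N<y_0r$. Give $\mathcal C_j$ exactly $\lceil\eta N\pi_j\rceil$ clocks of equal weight. Then $K\le(1+\eta)N$ and $p\le1/(\eta N)$. Put

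$$r_0=\frac r{1+2\eta},\qquad\lambda'=\max\{\lambda,\tfrac12\},\qquad\chi(f)=\frac f{\psi(\lambda'/f)} .$$

Since $\psi$ is positive and concave on $(0,\infty)$, the function $1/\psi$ is convex, and so is its perspective $\chi$. Also, $\chi$ is an increasing bijection of $(0,\infty)$. Define $f_k$ by $\chi(f_k)=Kp_k\,\chi(r_0/K)$. Jensen's inequality gives $\sum_kf_k\le r_0$.

Let $T_0=6y_0/\eta$. Choose $W\ge\max\{1,T_0\}$, depending only on $\eta$, so that $T/(6W)\le\eta\,\psi(T/2)$ for all $T\le T_0$. Set

$$n_k=\lceil W(f_k+\eta r_0/K)\rceil .$$

Then $T_k\le K/(\eta r_0)\le T_0\le W$. The rate is at most $r_0+\eta r_0+K/W\le r$. Furthermore, $h\le6/(\eta^2r)$ and $Kp\le2/\eta$. Since $1/T_k\ge f_k$,

$$\tau_k\Big[\psi(\lambda T_k)+\frac{T_k}{6W}\Big]\le\frac{(1+\eta)p_k}{\chi(1/T_k)}\le(1+\eta)\frac{\psi(\lambda'K/r_0)}{r_0}.$$

As $\lambda(1-\lambda)\le\lambda'(1-\lambda')$, Theorem 3 yields

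$$\Lambda-\lambda\le(1+\eta)^2(1+2\eta)^2\,\frac{\Psi(N/r)}r+\frac{C_\eta}{r^2}.$$

Renaming $\eta$ finishes the proof. ∎

Two simpler strategies fall short of this bound. The examples below are class systems, realized by graphs as in Section 3.1.

**Proposition 1.** *Take equal portions.*

*(i) In (2) with $a=1/2$ and $J=N$, use the Markov strategy of [1]: exponential sojourns of mean $1/r$ and uniform jumps to another configuration. Then $\mathbb E\Lambda-\lambda_0\ge(1-1/N)^2/(4r+4)$.*

*(ii) For even $N$, there is a system in which every fixed cyclic order with sojourns $1/r$ has $\Lambda-\lambda(\pi)\ge(1-o(1))N^2/(512r^2)$ as $N/r\to0$.*

*Proof.* (i) Let $q=x_\sigma/x_0$. Then $\dot x_0/x_0=\lambda_0+b(q-1/N)$. Between jumps, $\dot q\ge a(1-q)$. A jump replaces $q$ by a value of mean $(1-q)/(N-1)$. Hence $m=\mathbb Eq-1/N$ satisfies

$$\dot m\ge a(1-1/N-m)-\frac{Nr}{N-1}\,m .$$

So $\liminf m\ge a(1-1/N)^2/(r+1)$. The claim follows from the reverse Fatou lemma.

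(ii) For every set $S$ of $N/2$ configurations, take a separate copy of (2) with $J=2$ and $a=1/2$. Configurations in $S$ expose its first pool, and the others expose its second. Then $\lambda(\pi)=3/4$. Any cyclic order makes some copy alternate with sojourn $\tau=N/(2r)$. For that copy, (5) gives $\Lambda_*-3/4\sim\tau^2/128$. ∎

### 3.3 Characterizing Power of MTD at a Given Rate

The following lemma converts a lower bound on exponents into a loss of power. It does not require symmetry.

**Lemma 3.** *Suppose all $\beta_j=1/2$. On class-constant vectors, suppose $\gamma_1A_1=\frac78I$ and $\gamma_jA_j=\kappa Y_j$ for $j\ge2$, where $1/32\le\kappa\le1/4$. Suppose the uniform mixture of the $Y_j$ has spectral radius $\lambda_0\le1$, and every schedule of the $Y_j$ of rate at most $s$ has exponent at least $\lambda_0+e(s)$, with $e(s)\ge0$. Then*

$$\bar\pi_1-\pi_1^*(r)\ge e(75r)/75 .$$

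*Proof.* Let $\ell(x)=\frac78x+(1-x)\kappa\lambda_0-\frac12$. This function has slope in $(0,1)$, and its root is at most $\bar\pi_1$.

Take a cleaning schedule of rate at most $r$. Lemma 1 gives $0\ge\Lambda\ge\frac78\pi_1-\frac12$, so $\kappa(1-\pi_1)\ge1/75$. Delete the visits to $\mathcal C_1$, which only multiply the state by scalars, and rescale time by $\kappa$. What remains is a schedule of the $Y_j$ of rate at most $75r$. Hence $0\ge\Lambda\ge\ell(\pi_1)+e(75r)/75$, and the claim follows. ∎

**Theorem 4.** *There are absolute constants $C,c,\varepsilon_0>0$ such that the following hold.*

*(i) For undirected configurations as in Definition 1, $\pi_1^*(r)\le\bar\pi_1$ for all $r$. For $0<\varepsilon<1$, we have $\pi_1^*(r)\ge\bar\pi_1-\varepsilon$ whenever*

$$r\ge C\min\Big\{\frac{L^2}{\mu\varepsilon},\ \sqrt{\frac{NL^3}{\mu\varepsilon}}\Big\}.$$

*(ii) For every $N\ge17$, there are undirected configurations on $8N$ nodes with common $\beta$ and $\gamma$, with $L=1$, $\mu_1=-3/8$ and $\mu_j=1/4$ for $j\ge2$, that have the following property. If $\varepsilon\le\varepsilon_0$ and $\pi_1^*(r)\ge\bar\pi_1-\varepsilon$, then*

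$$r\ge c\min\{1/\varepsilon,\sqrt{N/\varepsilon}\}.$$

*Proof.* (i) Suppose $\lambda(\pi)\le0$. Multiply $\pi$ by $1-\varepsilon$ and give the remaining portion $\varepsilon$ to a configuration of margin $\mu$. By convexity of the largest eigenvalue, the new portions satisfy $\lambda(\pi')\le-\varepsilon\mu$. Letting $\varepsilon\to0$ and using Lemmas 1 and 2 gives $\pi_1^*(r)\le\bar\pi_1$.

After rescaling time by $L$, Section 3.2 supplies a schedule with portions $\pi'$, rate at most $r$, and

$$\Lambda\le-\varepsilon\mu+O(\min\{L^2/r,\ NL^3/r^2\}).$$

This is negative when $C$ is large, so the schedule cleans the system.

(ii) Take a core and $J=N-1$ pools, each of eight nodes, with $\beta=1/2$ and $\gamma=1/8$. In $G_1$, every class is a clique. The graph exposing a pool consists of four disjoint 4-cycles, each made of two adjacent core nodes and two adjacent nodes of that pool. The stated values of $L$ and $\mu_j$ follow.

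Lemma 3 applies with $\kappa=1/4$ to system (2) with $a=1/2$. Concavity gives $\psi(y)\ge\min\{y,1\}/13$. For $J\ge16$ and $s\ge8$, inequality (4) therefore allows

$$e(s)=\Big(\frac1{52}-\frac1{96}\Big)\frac1s\min\Big\{\frac J{2s},1\Big\}.$$

For $s<8$ we may use $e(8)$, which is an absolute constant. The inequality $\varepsilon\ge e(75r)/75$ now gives the claim. ∎

In this example $\bar\pi_1>0.49$. The guarantee of [1, Theorem 5] is below $\mu/(\mu-\mu_1)=0.4$ for every admissible choice of its constants. Theorem 4 gives the rate needed to collect all but $\varepsilon$ of the difference.

## 4. Power of MTD Inducing Directed Structures

A directed structure can contain a strong two-step attack path while its spectral radius stays small. We use this to force faster switching.

### 4.1 An Example That Requires Faster Switching

Let $J\ge16$ and $\omega=(J-8)/(J-1)$. Take coordinates $m_1,y_1,\dots,m_J,y_J$. In the $j$th configuration,

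$$\dot m_j=\omega\sum_{l\ne j}y_l,\qquad\dot y_j=Jm_j+8y_j,\tag{7}$$

and the other coordinates are constant. Each of these matrices has spectral radius $8$. Their uniform mixture has spectral radius $1$, with positive eigenvector $y_j=1$, $m_j=1-8/J$.

**Lemma 4.** *Every schedule of (7) of rate at most $r$ satisfies*

$$\Lambda\ge1+\tfrac1{400}\min\{1,J/(16r)\}^2 .$$

*Proof.* Let $Y=\sum_ly_l$. During a visit to configuration $j$, put $q=y_j/Y$ and $g=\dot Y/Y>8q$. The functions $\log Y$, $J^{-1}\sum_l\log m_l$ and $J^{-1}\sum_l\log y_l$ have derivatives

$$g,\qquad g_2=\frac{\omega(1-q)}{g-8q},\qquad g_3=\frac g{Jq}.$$

Each derivative has upper time average at most $\Lambda$. Consider

$$F=\frac87(g-1)+\frac{8(J-1)}{7J}(g_2-1)+\frac8{J-8}(g_3-1).$$

We claim that

$$F\ge\tfrac1{50}\min\{1,(g-1)^2\}.\tag{8}$$

If $g>4$, then $F\ge\frac{24}7-\frac87-1>1$. Otherwise, set

$$z=\frac{8q}g,\qquad z_*=\frac8J,\qquad P=\frac{8/g-1}7,\qquad Q=\frac{1-z}{1-z_*}.$$

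Both $P$ and $Q$ are positive. By substitution, the second term of $F$ equals $P/Q-1$. Since $g_3=z_*/z\ge2-z/z_*$, the third term is at least $Q-1$. Thus

$$F\ge\varphi(g):=\tfrac87(g-1)+2\sqrt P-2 .$$

We have $\varphi(1)=\varphi'(1)=0$, and for $0<g\le4$,

$$\varphi''(g)=\frac{16(6-g)}{\sqrt7\,g^{5/2}(8-g)^{3/2}}\ge\frac1{8\sqrt7}>\frac1{25}.$$

This proves (8).

During a visit, $\dot g=J\omega(1-q)+8g-g^2$. Whenever $g\le4$, we have $q<1/2$ and hence $\dot g\ge J/4$. So for $\delta\le1$, each visit spends time at most $8\delta/J$ with $|g-1|\le\delta$.

Take $\delta=\min\{1,J/(16r)\}$. Then $|g-1|>\delta$ for at least half of the time in the long run, and the lower time average of $F$ is at least $\delta^2/100$. The three coefficients in $F$ are positive and sum to less than $4$. Hence $\Lambda-1\ge\delta^2/400$. ∎

### 4.2 Characterizing Power of MTD at a Given Rate

**Theorem 5.** *There are absolute constants $c,\varepsilon_0>0$ such that the following hold.*

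*(i) For any configurations as in Definition 1 and $0<\varepsilon<1$, we have $\pi_1^*(r)\ge\bar\pi_1-\varepsilon$ whenever $r\ge4N/\sqrt{\mu\varepsilon}$.*

*(ii) For every $N\ge17$, there are directed configurations with common $\beta$ and $\gamma$, with $\mu_1=-3/8$ and $\mu_j=1/4$ for $j\ge2$, that have the following property. If $\varepsilon\le\varepsilon_0$ and $\pi_1^*(r)\ge\bar\pi_1-\varepsilon$, then $r\ge cN/\sqrt\varepsilon$.*

*Proof.* (i) Suppose $\lambda(\pi)<0$. Then $B=\sum_j\pi_j\gamma_jA_j$ has spectral radius $\rho<\sum_j\pi_j\beta_j\le1$. Let $T=\frac12\sqrt{\mu\varepsilon}\le\frac12$. In one round, visit the configurations in the order $1,\dots,N,N,\dots,1$, staying for time $\pi_jT/2$ on each visit to $\mathcal C_j$.

Remove the scalar cure factors and expand the propagator of a round. By the symmetry of the order, its terms of degree at most two are $I+TB+(TB)^2/2$. Its term of degree $k$ is entrywise at most $(TB)^k$. Its spectral radius is therefore at most $e^{T\rho}+2T^3$. Repeating the round gives an exponent of at most $\lambda(\pi)+2T^2<\mu\varepsilon/2$.

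Now alternate between $m$ rounds and a stay of length $\varepsilon mT$ in a configuration of margin $\mu$. By Gelfand's formula, the exponent is negative for large $m$. The portion of $\mathcal C_1$ is $\pi_1/(1+\varepsilon)\ge\pi_1-\varepsilon$. The two middle visits of each round merge, so the rate is at most $2N/T$.

(ii) Let $J=N-1$, $\beta=1/2$ and $\gamma=1/(32(J-1))$. Replace each coordinate of (7) by a large class of nodes. For a coefficient $w$ in (7), give each node of the receiving class exactly $(J-1)w$ attackers in the sending class. These numbers are integers. In $G_1$, give each node $28(J-1)$ attackers in its own class.

The margins are as stated, and Lemma 3 applies with $\kappa=1/32$ and $\lambda_0=1$. Lemma 4 then gives $\bar\pi_1-\pi_1^*(r)=\Omega(\min\{1,N^2/r^2\})$. ∎

Theorem 5 shows that the undirected savings are lost for directed structures. In the worst case, a deterministic back-and-forth sweep already has the optimal order.

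## 5. Limitations of the Model

First, as in [1], the dynamics is mean-field and the defender decides when the system is in $\mathcal C_1$. We count switches but treat each as instantaneous.

Second, the bounds are tight in the worst case, and a particular network may need fewer switches. The leading constant is determined only for the undirected growth exponent, as $N,r\to\infty$. Theorems 4 and 5 are tight up to constant factors when the spectral parameters are of constant order.

Third, Theorem 5 uses fast mixing as its benchmark. On some directed structures, other schedules can beat that benchmark, and we do not determine the rate needed to match them.

## 6. Conclusion

We have determined the worst-case order of the switching rate at which MTD approaches the power of fast mixing, for both undirected and directed structures. In the undirected case, a core with rotating server pools is asymptotically the hardest example, and randomly phased clocks or independent sampling match it. The sharp constant for directed structures remains open.

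## Appendix

*Proof of Theorem 3.* Implied constants depend only on $W$. Let $\Phi$ be the propagator of one epoch.

**Step 1: Expanding the expected propagator.** Draw labels $k_1,\dots,k_m$ independently with probabilities $p_k$. Give each label an independently and uniformly chosen tick of its clock. Let $\Pi_m$ be the product of the $X_{k_i}$ in time order, with later factors on the left. Almost surely, ties occur only between equal labels. A given tick of clock $k$ is chosen with probability $\tau_k/W$, so expanding the exponentials in $\Phi$ gives

$$\mathbb E\Phi=\sum_{m\ge0}\frac{W^m}{m!}\,\mathbb E\Pi_m .$$

If the times are instead independent and uniform on $[0,W)$, the same series equals $e^{W\bar X}$.

Fix the labels. Suppose a group of $\ell$ labels equal to $k$ takes its times from a clock that is independent of all the other times. We bound the effect of giving this group independent uniform times.

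The other times cut $[0,W)$ into at most $m$ intervals. The product depends only on the intervals into which the group's times fall. Let $\nu$ be the vector of the fractions of the clock's ticks in these intervals. The conditional mean of the product is an $\ell$-linear form evaluated at $(\nu,\dots,\nu)$, with matrix coefficients of norm at most one. Independent uniform times correspond to replacing $\nu$ by $\mathbb E\nu$, and $\|\nu-\mathbb E\nu\|_1\le m/n_k$. In Taylor's formula at $\mathbb E\nu$, the linear term has mean zero. The effect is therefore at most $m^4/n_k^2$ in norm, and it is zero when $\ell=1$.

For fixed labels, let $d$ be the mean of $\Pi_m$ minus its mean under independent uniform times. For each pair $i<i'$ with $k_i=k_{i'}$, let $d_{ii'}$ be the same difference when only that pair shares a clock and all other times are independent and uniform. Replacing the groups one at a time shows that both $\|d\|$ and $\sum\|d_{ii'}\|$ are at most

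$$m^4\sum_{i<i':\,k_i=k_{i'}}n_{k_i}^{-2}.$$

Moreover, $d=\sum d_{ii'}$ unless at least two pairs of labels coincide. Given $k_i=k_{i'}=k$, a second coincidence has probability at most $m^2p$. Averaging over the labels gives

$$\Big\|\mathbb E\Big(d-\sum d_{ii'}\Big)\Big\|\le m^8p\sum_k\frac{p_k^2}{n_k^2}\le m^8Kp\,h^2 .$$

Let $\mathbb E_k$ denote the mean over two independently chosen ticks of a randomly phased clock $k$. Let $\mathbb E_0$ denote the mean over two independent uniform times. In both cases, call the sorted times $s\le t$. When we sum over $m$, the remaining $m-2$ labels produce exponentials of $\bar X$:

$$\mathbb E\Phi=e^{W\bar X}+\frac{W^2}2\sum_kp_k^2\,(\mathbb E_k-\mathbb E_0)\Big[e^{(W-t)\bar X}X_ke^{(t-s)\bar X}X_ke^{s\bar X}\Big]+O(Kp\,h^2).\tag{9}$$

**Step 2: Testing against the top eigenvector.** Reflecting time preserves the law of the ticks and transposes $\Phi$. Thus $\mathbb E\Phi$ is symmetric and nonnegative, and some unit vector $v$ satisfies $v^\top(\mathbb E\Phi)v=\|\mathbb E\Phi\|$. Put

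$$D=\lambda I-\bar X,\qquad\delta=\|Dv\|,\qquad w_k=(X_k-\lambda I)v .$$

The spectrum of $D$ lies in $[0,\lambda]\subseteq[0,1]$. Since $W\ge1$,

$$v^\top e^{-WD}v\le1-\delta^2/2.\tag{10}$$

Since $X_k^2\preceq X_k$,

$$\sum_kp_k\|w_k\|^2\le(1-2\lambda)\,v^\top\bar Xv+\lambda^2\le\lambda(1-\lambda)+\delta.\tag{11}$$

Tested against $v$ and divided by $e^{W\lambda}$, the bracket in (9) becomes

$$\big\langle X_ke^{-(W-t)D}v,\ e^{-(t-s)D}X_ke^{-sD}v\big\rangle .$$

This differs from $w_k^\top e^{-(t-s)D}w_k$ by a function of $(s,t)$ with Lipschitz constant $O(\delta)$. Indeed, $e^{-sD}v-v$ and its derivative are $O(\delta)$, so the outer exponentials may be dropped. After writing $X_kv=w_k+\lambda v$, every derivative of the extra terms contains $Dv$.

We can couple $\mathbb E_0$ with $\mathbb E_k$ by moving each uniform time to the tick in its cell $[lT_k,(l+1)T_k)$. Each time moves by less than $T_k$. Replacing the bracket by $w_k^\top e^{-(t-s)D}w_k$ therefore changes the sum in (9) by $O(\delta\sum_kp_k^2T_k)=O(h\delta)$.

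**Step 3: A scalar estimate.** Let $0<g\le\lambda$, $T=T_k$ and $f(x)=(W-x)e^{-gx}$. Counting pairs of ticks gives

$$\frac{W^2}2(\mathbb E_k-\mathbb E_0)e^{-g(t-s)}=T\Big(\frac{f(0)}2+\sum_{l=1}^{n_k-1}f(lT)\Big)-\int_0^Wf .$$

This is the error of the trapezoid rule. It equals $\int_0^Wf''\zeta$, where $\zeta\ge0$ is the $T$-periodic extension of $x(T-x)/2$. The same formula applied to $e^{-gx}$ on $[0,\infty)$ gives

$$\int_0^\infty g^2e^{-gx}\zeta(x)\,dx=T\psi(gT).$$

Since $f''(x)\le(Wg^2+2g)e^{-gx}$ and $\psi(y)\le y/12$,

$$\frac{W^2}2(\mathbb E_k-\mathbb E_0)e^{-g(t-s)}\le\Big(W+\frac2g\Big)T\psi(gT)\le WT\Big[\psi(\lambda T)+\frac T{6W}\Big].\tag{12}$$

The final bound also holds for $g=0$, where the left side vanishes.

**Step 4: Combining the estimates.** Let $S=\max_k\tau_k[\psi(\lambda T_k)+T_k/(6W)]$, so that $S\le h$. Apply (12) on each eigenspace of $D$, and use (9)–(11):

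$$e^{-W\lambda}\|\mathbb E\Phi\|\le1-\frac{\delta^2}2+W\lambda(1-\lambda)S+O(h\delta)+O(Kp\,h^2).$$

The two terms involving $\delta$ sum to at most $O(h^2)$, and $Kp\ge1$. Taking logarithms and applying (6) proves the theorem. ∎
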